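# THE MAXIMAL ORDER OBTAINABLE IN THE PLANE FROM THE EVALUATIONS OF THE TWO-STEP NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** One iteration of the two-step Newton method evaluates $\mathcal F$ and $\mathcal F'$ at two points and has order four. We consider all deterministic methods that make two such evaluations per iteration, at arbitrary points and with unlimited memory. For $C^\infty$ or analytic systems of two equations with a simple zero, we prove that the supremum of their local R-orders is $\lambda^2=5.663\ldots$, where $1/\lambda$ is the root of an explicit partial theta equation. The upper bound holds in every dimension greater than one.

**MSC 2020.** 65H10; 65Y20; 41A05.

**Keywords.** Two-step Newton method, maximal order, iteration with memory, Hermite interpolation, lower bound.

## 1. INTRODUCTION

Let $x^\star$ be a simple solution of

$$\mathcal F(x)=0,\tag{1.1}$$

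where $\mathcal F$ is a smooth map from an open subset of $\mathbb R^2$ to $\mathbb R^2$. With $N_{\mathcal F}(x)=x-\mathcal F'(x)^{-1}\mathcal F(x)$, the two-step Newton method (TSNM) is

$$x\longmapsto N_{\mathcal F}(N_{\mathcal F}(x)).\tag{1.2}$$

It has order four. Argyros and Khattri [1] studied its error bounds under Lipschitz and center-Lipschitz conditions, and tested them on a system in $\mathbb R^2$. We ask how much faster the error can decrease for the same number of evaluations.

An *evaluation* at a node $z$ returns $\mathcal F(z)$ and $\mathcal F'(z)$. A *method* is any deterministic rule that computes an approximation $x_n$ and a node $z_n$ from $x_0$ and the evaluations at $z_0,\dots,z_{n-1}$. A rule that stops or is undefined is continued by repeating its last point. The method has *order at least $\mu$ per evaluation* on a class of maps if

$$\liminf_{n\to\infty}\big(\log^+\|x_n-x^\star\|^{-1}\big)^{1/n}\ge\mu$$

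for each map of the class, each simple zero $x^\star$, and all $x_0$ close enough to $x^\star$. Thus $\mu^2$ is to be compared with the order four of (TSNM).

For one scalar equation, interpolation with memory approaches the order 3 [8]. Brent, Winograd and Wolfe [2] proved that 3 is maximal. For systems, Woźniakowski [9] showed that the benefit of memory depends on the position of the nodes. Tensor methods [7] also reuse earlier evaluations.

Recently, Colbrook [4] proved the Kung–Traub conjecture. Castro Marín [3] proved the bound $2\cdot3^{k-1}$ for a cycle without memory that evaluates $\mathcal F$ and $\mathcal F'$ at $k$ points. His bound for systems comes from a reduction to one equation. We know of no earlier determination of the maximal order for this information in dimension greater than one.

Define

$$c(\xi)=\sum_{t\ge1}c_t\xi^t=\sum_{k\ge0}\xi^{(27k^2+11k)/2}\left(2\xi+2\xi^{3+6k}+2\xi^{6+12k}+\xi^{10+18k}+\xi^{13+21k}+\xi^{16+24k}\right).\tag{1.3}$$

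Let $\zeta=0.42020\ldots$ be the root of $c(\zeta)=1$ in $(0,1)$, and put

$$\lambda=1/\zeta\approx2.3798 .$$

We prove that **the supremum of the orders per evaluation in the plane is exactly $\lambda$**, both for $C^\infty$ maps and for entire maps. The upper bound makes no assumption on the position of the nodes.

In §2 we construct methods of every order in $[2.3,\lambda)$. In §3 we show that no method exceeds $\lambda$. Numerical values are given in §4.

## 2. CONVERGENCE ANALYSIS FOR (TSNM) WITH MEMORY

Throughout, $M$ is a fixed number of nodes. The constants in $\lesssim$, $\asymp$ and $O(1)$ may depend on $M$, but not on the nodes or on the step number. A *form* is a homogeneous polynomial in two variables. A *double zero* is a common zero of a function and its gradient.

A double zero imposes three conditions. We distribute these among the degrees, in the spirit of the specialization arguments for multiple points in [5]. Degree $j$ has $j+1$ *places*, and the nodes $t=1,2,\dots$ take three places each, in turn. If $j$ is the lowest degree with a free place, the next node belongs to *group $j$*. It takes

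- two places in degree $j$ and one in degree $j+1$, if this is possible (*type I*);
- one place in degree $j$ and two in degree $j+1$ otherwise (*type II*).

In allocation B all places are initially free. In allocation A the place of degree 0 is removed.

Let $e_j$ be the number of places that group $j$ takes in degree $j$. Let $T_j$ be the number of nodes in groups $0,\dots,j$. Then $T_j=T_{j-1}+\lceil e_j/2\rceil$. Also $e_{j+1}=j+2-e_j/2$ for even $e_j$, and $e_{j+1}=j+2-(e_j+3)/2$ for odd $e_j$.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| A: $e_j$ | 0 | 2 | 2 | 3 | 2 | 5 | 3 | 5 | 5 | 6 |
| A: $T_j$ | 0 | 1 | 2 | 4 | 5 | 8 | 10 | 13 | 16 | 19 |
| B: $e_j$ | 1 | 0 | 3 | 1 | 3 | 3 | 4 | 6 | 6 | 7 |
| B: $T_j$ | 1 | 1 | 3 | 4 | 6 | 8 | 10 | 13 | 16 | 20 |

Induction gives $e_{j+9}=e_j+6$ and $T_{j+9}=T_j+3j+19$ in both allocations. Hence, with congruences modulo 9,

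$$c(\xi)=\sum_{j\equiv0,2,4}2\xi^{T_j^B}+\sum_{j\equiv6,7,8}\xi^{T_j^B}=\sum_{j\equiv0,2,4}2\xi^{T_j^A+1}+\sum_{j\equiv6,7,8}\xi^{T_j^A}.\tag{2.1}$$

Fix an allocation. Consider at most $M$ nodes $a_t=y+\rho_tu_t$, $t=1,2,\dots$, with unit vectors $u_t$. Suppose that numbers $w_t>0$ and $s_t\ge0$ satisfy

$$\rho_t\asymp e^{s_t-w_t},\qquad|\det(u_t,u_{t'})|\gtrsim e^{-s_t}\quad(t<t').\tag{2.2}$$

Let node $t$ have two places in degree $d$ and one in degree $p$. Define $D_t$ as the sum of $s_{\min(t,t')}$ over all $d+1$ places of degree $d$, where $t'$ is the occupant of the place. Define $S_t$ in the same way with degree $p$.

Put $\mathcal J_tf=(f,\rho_t\partial_{u_t}f,\rho_t\partial_{u_t^\perp}f)(a_t)$. If $E(x)=\sum E_i(x-y)$ with forms $E_i$ of degree $i$, then

$$\mathcal J_tE=\sum_i\rho_t^i\big(E_i(u_t),\ iE_i(u_t),\ \partial_{u_t^\perp}E_i(u_t)\big).$$

Define $\mathcal J_t^0E$ by keeping only $i\in\{d,p\}$ in the first two components and only $i=d$ in the third. Write $\mathcal J=(\mathcal J_t)_t$ and $\mathcal J^0=(\mathcal J^0_t)_t$.

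Given nonincreasing numbers $\delta_i$, take weights with $W_{i+1}=e^{\delta_i}W_i$, and put $\|E\|_W=\max_i\|E_i\|/W_i$. Degrees are bounded in terms of $M$. In allocation A we require $E_0=0$.

**LEMMA 1.** *Suppose that each node $t$, of group $j$, satisfies the inequalities for its type with a margin of at least $K$:*

$$\text{(I)}\quad\delta_{j-1}>w_t+2D_t,\quad\delta_j<w_t-D_t,\quad\delta_{j+1}<w_t-S_t,\quad\delta_{j-1}+\delta_j>2w_t+S_t-3s_t;$$

$$\text{(II)}\quad\delta_{j-1}>w_t+S_t,\quad\delta_j>w_t+D_t-3s_t,\quad\delta_{j+1}<w_t-2D_t,\quad\delta_j+\delta_{j+1}<2w_t-S_t-s_t.$$

*For $t=1$ the inequalities containing $\delta_{j-1}$ are omitted. If the constant $K$ is large enough, then $\mathcal J^0$ has a linear right inverse $\mathcal R$ such that:*

*(a) $\|\mathcal R(\mathcal J-\mathcal J^0)E\|_W\le\frac12\|E\|_W$.*

*(b) With $X_i=W_i\rho_t^i$, a datum $v\in\mathbb R^3$ at node $t$ contributes forms of degrees $d$ and $p$ only. Their weighted norms are $\lesssim\|v\|e^{2D_t-4s_t}/X_d$ and $\lesssim\|v\|e^{S_t-s_t}/X_p$, respectively. Both are $\lesssim1$ if $\|v\|\lesssim X_i$ for some $i\notin\{d,p\}$.*

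*Proof.* Prescribing $\mathcal J_t^0E$ amounts to prescribing $E_p(u_t)$, $E_d(u_t)$ and $\partial_{u_t^\perp}E_d(u_t)$.

For $i\in\{d,p\}$, multiply the linear forms $\det(\cdot,u_{t'})/\det(u_t,u_{t'})$ over the places of degree $i$ held by the other given nodes $t'$. Add a power of $\langle\cdot,u_t\rangle$ as a factor, to obtain $\Pi_p$ of degree $p$ and $\Pi_d$ of degree $d-1$. Both equal 1 at $u_t$. By (2.2),

$$\|\Pi_p\|\lesssim e^{S_t-s_t},\qquad\|\Pi_d\|\lesssim e^{D_t-2s_t}.$$

A value $\alpha$ in degree $p$ is produced by $\alpha\Pi_p$. A value $\alpha$ and a derivative $\beta$ in degree $d$ are produced by

$$\Pi_d\cdot\big(\alpha\langle\cdot,u_t\rangle+(\beta-\alpha\,\partial_{u_t^\perp}\Pi_d(u_t))\langle\cdot,u_t^\perp\rangle\big).$$

These forms do not affect $\mathcal J^0_{t'}$ for $t'\ne t$. This defines $\mathcal R$ and gives the two bounds in (b). Note that $\beta$ is amplified only by $e^{D_t-2s_t}$.

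We have $X_{i+1}/X_i\asymp e^{\delta_i-w_t+s_t}$. So $X_i\lesssim X:=\max(X_{j-1},X_{j+2})$ for $i\notin\{d,p\}$, where $X_{j-1}$ is omitted for $t=1$. The contribution of node $t$ to the operator norm in (a) is therefore

$$\lesssim e^{2D_t-4s_t}\frac X{X_d}+e^{D_t-2s_t}\frac{X_p}{X_d}+e^{S_t-s_t}\frac X{X_p}.$$

This expression contains five ratios. Four of the resulting terms are $\lesssim e^{-K}$ by the four inequalities. The fifth contains $X_{j+2}/X_j$ for type I and $X_{j-1}/X_{j+1}$ for type II. It is $\lesssim e^{-2K}$ by the second inequality and the monotonicity of $\delta_i$. This proves (a) and the rest of (b). □

**LEMMA 2.** *Let $\mu\ge2.3$, $J\equiv6\pmod 9$ and $M=T_J^B$. Let $M$ nodes satisfy (2.2) with $s_t=0$ and $w_t=\mu^{-t}w$, where $w$ is large. Suppose that $f$ has double zeros at the nodes, and that its derivatives of order $J+1$ are $\lesssim1$ on a disc containing $y$ and the nodes. Then*

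$$|f(y)|\lesssim\exp\Big(-\sum_{t\le M}c_tw_t\Big).$$

*Proof.* Use allocation B. Put $\delta_1=0.9w_1$, and for the other $j\le J+1$ put

$$\delta_j=w_{T_j}-K\quad(e_j\text{ even}),\qquad\delta_j=2w_{T_j}-\delta_{j+1}-K\quad(e_j\text{ odd}).$$

Downward induction gives $\delta_{j+1}\le0.9w_{T_j}\le\delta_j\le2w_{T_j}$, and $\delta_j\ge1.1w_{T_j}-K$ for odd $e_j$. In group $j$ we also have $\delta_{j-1}\ge2.07w_t$. Since $D_t=S_t=0$, conditions (I) and (II) follow.

Set $W_{J+1}=1$, and let $E$ be the Taylor polynomial of $f$ at $y$ of degree $J$. All places of degree at most $J$ are occupied. By uniqueness of Hermite interpolation for forms, $E$ is the part of degree at most $J$ of

$$\mathcal R\mathcal J^0E=-\mathcal R(\mathcal J-\mathcal J^0)E-\mathcal R\mathcal J(f-E).$$

Here $\|\mathcal J_t(f-E)\|\lesssim\rho_t^{J+1}$. By Lemma 1(b), the last term has weighted norm $\lesssim1$ in these degrees. For group $J$ this uses $\rho_t\lesssim e^{-\delta_J}=W_J$. By Lemma 1(a), $\|E\|_W\lesssim1$. Hence $|f(y)|\lesssim W_0=\exp(-\sum_{j\le J}\delta_j)$, and (2.1) completes the proof. □

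We now define the method. Given $\mu\in[2.3,\lambda)$, choose $M$ as in Lemma 2 with $\nu:=\sum_{t\le M}c_t\mu^{-t}>1$. Let $v_n=(\cos\frac{\pi n}M,\sin\frac{\pi n}M)$. Put

$$z_0=x_0,\qquad r_n=\|\mathcal F(x_0)\|^{\mu^{n-M}/2},\qquad z_n=x_0+r_nv_n\quad(1\le n\le M).$$

For $n\ge M$, consider the polynomial maps of degree less than $2M$ that match $\mathcal F$ and $\mathcal F'$ at the last $M$ nodes. Let $P_n$ be the one with the least Euclidean norm of coefficients. Apply (TSNM) to $P_n$ and add a small displacement:

$$z_{n+1}=N_{P_n}(N_{P_n}(z_n))+r_{n+1}v_{n+1}.\tag{2.3}$$

The approximations are $x_n=z_n$. The method stops if $\mathcal F(x_0)=0$.

**THEOREM 3.** *Let $\mathcal F$ be $C^\infty$ near a simple zero $x^\star\in\mathbb R^2$. For $x_0\neq x^\star$ close enough to $x^\star$, method (2.3) is well defined and $\|z_n-x^\star\|\asymp r_n$ for $n\ge1$. In particular, it has order $\mu$ per evaluation.*

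*Proof.* Constants may now depend on $\mathcal F$. We first show that the $P_n$ are bounded, by an argument related to Kergin interpolation [6]. Write

$$f(x)=f(a)+\sum_i(x-a)_i\int_0^1\partial_if(a+\theta(x-a))\,d\theta,$$

and apply the same identity to the integrals, using each node twice. This gives a polynomial of degree less than $2M$ with bounded coefficients, and a remainder with double zeros at the nodes. So $P_n$ exists and is bounded.

Fix a small $\kappa>0$. We claim that $\|z_n-x^\star-r_nv_n\|\le\kappa r_n$ for $n\ge1$. For $n\le M$ this follows from $\|x_0-x^\star\|\lesssim r_M^2$.

If the claim holds up to $n$, the nodes $a_t=z_{n+1-t}$ satisfy the hypotheses of Lemma 2 with $y=x^\star$ and $w=\log(1/r_{n+1})$. Applied to the components of $\mathcal F-P_n$, the lemma gives $\|P_n(x^\star)\|\lesssim r_{n+1}^\nu$. Since $P_n'(z_n)=\mathcal F'(z_n)$, the matrices $P_n'$ are uniformly invertible near $x^\star$. There we have

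$$\|N_{P_n}(x)-x^\star\|\lesssim\|x-x^\star\|^2+\|P_n(x^\star)\|.$$

The two Newton steps thus have error $\lesssim r_n^4+r_{n+1}^\nu$. This is at most $\kappa r_{n+1}$ when $r_M$ is small. □

## 3. LOWER ERROR BOUNDS FOR ARBITRARY METHODS

As in [2, 4], we move the zero repeatedly by perturbations that preserve all earlier evaluations. The difficulty in the plane is that a method can produce degenerate configurations by placing nodes outside the region where the zero may lie. We shall show that such a placement loses more than it later gains.

Fix $\xi\in[0.42,\zeta)$ and $0<\varepsilon\le0.01$ with $c(\xi)+2\varepsilon<1$. Choose $M\ge16$ with $2.1^{-M}\le\varepsilon/20$. For a fixed $R\ge2$, we use the submultiplicative norm $\|P\|=\sum|P_\alpha|R^{|\alpha|}$ on polynomials. It controls $P$ and $\nabla P$ on the unit disc, whatever the degree. The number $\omega_0$ will be large in terms of these data, and $o(1)$ refers to $\omega_0\to\infty$, uniformly in the step number.

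Step $n$ starts with a point $y_n$, the current zero, and a number $\omega_n$. The method names $z_n$ and $x_n$. We reply with $y_{n+1}$ and $\omega_{n+1}$, maintaining

$$2.1\le\omega_{n+1}/\omega_n\le2.6.\tag{3.1}$$

For $n<0$ put $\omega_n=\lambda^n\omega_0$. We start from a given $y_{-M}$ with $\|y_{-M}\|\le1/2$. The steps $-M,\dots,-1$ are fictitious, with $z_n=x_n=y_n$.

With the node $z_n$ we associate

$$w=\omega_n,\qquad B=\overline U(y_n,e^{-w}),\qquad s=\max\{0,\ w+\log\|z_n-y_n\|\}.$$

We call $s$ its *offset*. The node is *near* if $s\le w/2$, and *far* otherwise.

Given a bounded number of polynomials of bounded degree, we can choose $y_{n+1}\in B$ so that each of them satisfies

$$|P|\asymp\max_B|P|\quad\text{on }U:=\overline U(y_{n+1},\kappa e^{-w}),\tag{3.2}$$

with a fixed small $\kappa>0$. Indeed, maximize the absolute value of the product of those that are nonzero. By compactness, this maximum is $\gtrsim$ the product of the maxima. Equivalence of norms then gives (3.2).

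We apply this to the following polynomials:

- $\|x-z_n\|^2$ and $\|x-x_n\|^2$;
- equations of lines joining $z_n$ to each of the preceding $M$ nodes (any line through $z_n$ if the two coincide);
- the polynomials named in Lemmas 4 and 5 and their proofs, which are known when $y_{n+1}$ is chosen.

At step $n$ we index nodes by age: $a_t=z_{n+1-t}$, with associated $w_t,s_t,B_t,U_t$. Beyond the fictitious nodes we keep $w_t=\omega_{n+1-t}$ and $s_t=0$. We have $U_1\subset U_2\subset\cdots$. For $v\in U_t$, (3.2) gives $\|a_t-v\|\asymp e^{s_t-w_t}$, and the distance from $v$ to the line $a_ta_{t'}$, $t<t'\le M+1$, is $\gtrsim e^{-w_t}$. In particular, near nodes satisfy (2.2) with $y=y_{n+1}$.

Let $\phi_t$ be the product of the equations of the lines $a_ta_{t+1},\ a_{t+2}a_{t+3},\dots$ that cover $a_t,\dots,a_M$, each normalized to equal 1 at a given $v\in U_t$. Then

$$\|\phi_t\|\lesssim e^{\Sigma_t},\qquad\Sigma_t:=w_t+w_{t+2}+\cdots\le1.294\,w_t.$$

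Let $t_j=j(j+1)/2$. Put $C_j=0$ if $t_{j+1}>M$, and define downward

$$C_{j-1}=\min\{\Sigma_{t_j},\ w_{t_j}+(j-1)s_{t_j}+C_j\}\qquad(j\ge2,\ t_j\le M).$$

Note that $C_1-C_2\ge w_3$ and $C_2\ge w_6$.

**LEMMA 4.** *Let $j\ge1$ and $v\in U_{t_{j+1}}$. Every unit form of degree $j$ is the lowest Taylor term at $v$ of a polynomial $A$ of bounded degree that vanishes at $a_t$ for $t_{j+1}\le t\le M$ and satisfies $\|A\|\lesssim e^{C_j}$. For $j=1$ we may also require $\|A''(v)\|\lesssim e^{C_1-C_2}$.*

*Proof.* For $t_{j+1}>M$ there is no condition, on $A$ or on $v$. We pass from $j$ to $j-1$. Put $t=t_j$, and let $p$ be a unit form of degree $j-1$. If $C_{j-1}=\Sigma_t$, take $A=p(x-v)\phi_t$.

Otherwise $s_t<0.3w_t$, so $a_t$ is near. Let $v_0$ be the centre of $B_t$. The nodes $a_{t+1},\dots,a_{t+j}$ impose at most $j$ conditions on a space of dimension $j+1$. So the induction hypothesis gives a polynomial $Q$ that vanishes at $a_{t+1},\dots,a_M$, has a unit lowest term $q$ of degree $j$ at $v_0$, and satisfies $\|Q\|\lesssim e^{C_j}\le e^{w_{t+1}}$.

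Normalize $\phi=\phi_{t+1}$ at $v_0$ and put $f=Q/\phi$. Let $\Theta_v$ be $f$ minus its Taylor polynomial of degree $j-1$ at $v$. In the variable $h=e^{w_{t+1}}(x-v_0)$,

$$e^{jw_{t+1}}f=q(h)+O(\|h\|^{j+1}),$$

with bounded derivatives near $h=0$. Both $a_t$ and $B_t$ lie in the region $\|h\|=o(1)$. Hence the $j$-th derivative of $v\mapsto\Theta_v(a_t)$ equals $(-1)^jq^{(j)}+o(1)$ on $B_t$. A $j$-th finite difference gives $\max_{B_t}|\Theta_v(a_t)|\gtrsim e^{-jw_t}$.

The function $\phi(v)^j\Theta_v(a_t)$ is a polynomial in $v$, and we include it in the list for $a_t$. The same lower bound then holds for all $v\in U_t$. Put

$$A(x)=\frac{\phi(x)}{\phi(v)}\left(p(x-v)-\frac{p(a_t-v)}{\Theta_v(a_t)}\,\Theta_v(x)\right).$$

This polynomial has the required zeros and lowest term. The Taylor polynomial removed from $f$ has coefficients $O(e^{-w_t})$, and $\|\phi\|\lesssim e^{w_t}$. So $\|\phi\Theta_v\|\lesssim e^{C_j}$. The coefficient of $\Theta_v$ is $\lesssim e^{w_t+(j-1)s_t}$, which gives the bound on $\|A\|$.

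For linear $p$, the two constructions give $\|A''(v)\|\lesssim e^{w_3}$ and $\|A''(v)\|\lesssim e^{w_3+s_3}$, respectively. In each case this is $\lesssim e^{C_1-C_2}$. □

Next we measure what an offset costs the method. For each node we split

$$\bar s:=\min\{s,\,0.115w\}=g+\tau,\qquad g,\tau\ge0.$$

The part $g$ will be charged at once, and $\tau$ one step later. For far or fictitious nodes put $g=\bar s$. For a near node $a_1$, take the polynomial $G$ of the next lemma, include it in the list for $a_1$, and let $g_1$ be the point of $[0,\bar s_1]$ closest to $w_1+\log\max_{B_1}|G|$.

**LEMMA 5.** *Let $a_1$ be near, and put $b=C_1-C_2-\tau_2$. There is a polynomial $G$ of bounded degree that vanishes at $a_1,\dots,a_M$ and satisfies*

$$\|\nabla G(a_1)\|=1,\qquad\|G''(a_1)\|\lesssim e^b,\qquad\|G\|\lesssim e^{b+C_2}.$$

*Moreover, $\nabla G=\nabla G(a_1)+o(1)$ on $B_1\cup U_1$, and $|G(y_{n+1})|\gtrsim e^{g_1-w_1}$.*

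*Proof.* Put $v=a_1$. Then $v\in U_2$, since $w_1/2\ge1.05w_2$. Also $b\ge w_3-\tau_2\ge0.7w_3$.

If $\tau_2$ is below a large fixed constant, apply Lemma 4 with $j=1$, and choose the linear form so that the polynomial also vanishes at $a_2$.

Otherwise $a_2$ is near. The polynomial $G^-$ of the preceding step then satisfies

$$\|\nabla G^-(v)\|=1+o(1),\qquad|G^-(v)|\lesssim e^{g_2-w_2},\qquad\|G^-\|\lesssim e^{\Sigma_4}=o(e^b).$$

We take $G=G^--G^-(v)\Xi$, where $\Xi(v)=1$ and $\Xi$ vanishes at $a_2,\dots,a_M$. Let $\rho=\|a_2-v\|\asymp e^{s_2-w_2}$, and normalize $\phi_3$ at $v$.

*Case $s_2\le0.35w_2$.* Here $\rho e^{\Sigma_3}=o(1)$. Take $A$ from Lemma 4 for the unit linear form pointing towards $a_2$, so that $A(a_2)\asymp\rho$. Put $\Xi=\phi_3-\phi_3(a_2)A/A(a_2)$. Then $\|G^-(v)\phi_3\|=o(1)$, and the coefficient of $A$ in $G$ is $\lesssim e^{g_2-s_2}\le e^{-\tau_2}$.

*Case $s_2>0.35w_2$.* Put $\Xi=\phi_3\cdot(1-\langle x-v,a_2-v\rangle/\rho^2)$. Now $g_2-s_2\le-\tau_2-0.235w_2$. So $G^-(v)\Xi$ has norm $\lesssim e^{w_3-\tau_2}\le e^b$, and its gradient at $v$ is $o(1)$.

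In both cases $1/2\le\|\nabla G(v)\|\le2$, and we normalize. The constants do not accumulate from step to step, because $\|G^-\|=o(e^b)$.

Finally, $\|G\|\lesssim e^{0.3w_1}$, and $B_1\cup U_1$ lies within $3e^{-w_1/2}$ of $a_1$. This gives the assertion on $\nabla G$, and hence $\max_{B_1}|G|\gtrsim e^{-w_1}$. The last assertion follows from (3.2) and the definition of $g_1$. □

The polynomial $G^2$ has double zeros, but the resulting bound falls slightly short of (1.3). We improve it when the offsets are small. From now on we use allocation A, for which the first sums are as follows.

| $t$ | $D_t$ | $S_t$ |
|---|---|---|
| 1 | $2s_1$ | $3s_1$ |
| 2 | $s_1+2s_2$ | $4s_2$ |
| 3 | $s_2+3s_3$ | $5s_3$ |
| 4 | $s_3+4s_4$ | $s_2+2s_3+s_4$ |
| 5 | $s_3+2s_4+2s_5$ | $6s_5$ |
| 6 | $s_5+5s_6$ | $7s_6$ |
| 7 | $s_5+2s_6+3s_7$ | $s_6+6s_7$ |
| 8 | $s_6+s_7+5s_8$ | $s_5+2s_6+2s_7+s_8$ |
| 9 | $s_6+s_7+2s_8+3s_9$ | $8s_9$ |
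| 10 | $s_9+7s_{10}$ | $s_6+s_7+2s_8+2s_9+s_{10}$ |
| 11 | $s_9+2s_{10}+5s_{11}$ | $9s_{11}$ |
| 12 | $s_9+2s_{10}+2s_{11}+3s_{12}$ | $s_{11}+8s_{12}$ |
| 13 | $s_{11}+s_{12}+7s_{13}$ | $s_9+2s_{10}+2s_{11}+2s_{12}+s_{13}$ |
| 14 | $s_{11}+s_{12}+2s_{13}+5s_{14}$ | $10s_{14}$ |

Let $t^*$ be the first $t\le M$ that violates

$$S_t\le\frac{w_t}3,\qquad D_t\le\begin{cases}w_t/10,&t\le13,\\ w_t/50,&t\ge14.\end{cases}\tag{3.3}$$

If there is none, put $t^*=M+1$. If $t^*\le10$, put $Y=2C_1$.

Suppose $t^*\ge11$. For $t<t^*$, put $\sigma_t=K+S_t-3s_t$ if $t$ is first in its group, and $\sigma_t=K+D_t-3s_t$ if $t$ has type II. For $t\ge t^*$ put $\sigma_t=0$. Define

$$\delta_1=0.85w_1,\qquad\delta_2=0.85w_2,\qquad\delta_3=1.15w_4,\qquad\delta_5=1.35w_8.$$

For $j=4$ and $j\ge6$ define

$$\delta_j=w_{T_j}+\sigma_{T_j}\quad(e_j\text{ odd}),\qquad\delta_j=2w_{T_j+1}+\sigma_{T_j+1}-\delta_{j+1}\quad(e_j\text{ even}).$$

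In this case put

$$Y=\min\Big\{2C_1,\ \ 2w_3+2s_3+\sum_{j\ge4}\delta_j+2\Sigma_{t^*}\Big\}.$$

In all cases our reply is

$$\omega_{n+1}=(2+\varepsilon)w_1-2\zeta g_1-2\tau_2+Y.\tag{3.4}$$

We have $2w_3+2w_6\le Y\le2\Sigma_3$. This preserves (3.1), because

$$2+\tfrac2{2.6^2}+\tfrac2{2.6^5}-0.23\big(\zeta+\tfrac1{2.1}\big)>2.106,\qquad2.01+\tfrac{2\cdot1.294}{2.1^2}<2.6.$$

**LEMMA 6.** *For every $n\ge0$ there is a polynomial $H_n$ with double zeros at $z_0,\dots,z_{n-1}$ such that $H_n(y_n)=1$ and $\|H_n\|\le e^{(1-\varepsilon/6)\omega_n}$. Consequently $H_n(y_{n+1})\ge1/2$.*

*Proof.* Take $H_0=1$. We construct $H_{n+1}$, and write $y=y_{n+1}$. For each node, the affine function $m_t=1-\langle x-y,a_t-y\rangle/\|a_t-y\|^2$ vanishes at $a_t$ and has norm $\lesssim1+e^{w_t-s_t}$.

If $a_1$ is far, take $H_{n+1}=H_nm_1^2/H_n(y)$. Its norm is $\lesssim e^{2w_1}$, which suffices by (3.1).

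Let $a_1$ be near. It is enough to find $H$ with double zeros at $a_1,\dots,a_M$ such that

$$H(y)=G(y)^2,\qquad\|H\|\lesssim e^{Y-2\tau_2}.\tag{3.5}$$

Indeed, we then take $H_{n+1}=HG(y)^{-2}\prod_{M<t\le n+1}m_t^2$. The product has norm at most $\exp(3\sum_{t>M}w_t)\le e^{0.3\varepsilon w_1}$. By Lemma 5 and (3.4), $\log\|H_{n+1}\|\le\omega_{n+1}-\varepsilon w_1/2$.

If $Y=2C_1$, then $H=G^2$ satisfies (3.5). Otherwise $t^*\ge11$, and we apply Lemma 1 to the nodes $t<t^*$. They are near, since $s_t\le D_t/2\le w_t/20$.

*Size of the weights.* The first node $t$ of group $j$ has type I and satisfies

$$S_t-3s_t=(j-1)s_t\le\tfrac{j-1}{e_j}D_t\le2D_t.$$

In particular $\sigma_6\le K+0.08w_6$. Groups $j\ge7$ have at least three nodes. From (3.1) and (3.3) we get

- $1.69w_6\le\delta_4\le0.896w_5$;
- $w_{T_j}\le\delta_j\le1.11w_{T_j}$ for $j\ge6$ with $e_j$ odd;
- $1.74w_{T_j+1}\le\delta_j\le0.972w_{T_j}$ for $j\ge6$ with $e_j$ even, in which case $j\ge9$.

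Thus $1.6w_{T_j+1}\le\delta_j\le1.35w_{T_j}$ for all $j\ge1$. So the $\delta_j$ decrease, and the first and third inequalities of (I) and (II) hold.

*The remaining inequalities.* Consider the second inequality of (I). If $e_j$ is odd, then $\delta_j\le0.65w_t$. If $e_j$ is even, we use $0.896<0.9$ for $j\le4$, and $0.972<0.98$ for $j\ge9$.

Consider the fourth inequality of (I). If $t$ is not first in its group, then $\delta_{j-1}\ge3.36w_t$. If $t$ is first, $j\ge5$ and $e_{j-1}$ is even, it holds by definition. The remaining cases are $t=2,3,5,9,11$, where $\delta_{j-1}+\delta_j\ge2.22w_t$, and $t\ge14$, where $\delta_{j-1}\ge2.1w_t$. These bounds exceed $2w_t+2D_t$.

The second inequality of (II) holds by definition for $j\ge6$, and because $\delta_j\ge1.15w_t$ for $j=3,5$. The fourth follows from $\delta_j+\delta_{j+1}\le1.61w_t$ and $1.61<2-\frac13-\frac1{20}$. All margins are at least $K$ when $\omega_0$ is large.

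*The correction.* Set $W_4=e^{2b}$, and let $V$ be the Taylor polynomial of $G^2$ at $y$ of degree four. By Lemma 5, the Taylor forms of $G$ at $y$ satisfy

$$|G_0|\lesssim e^{-w_1/2},\qquad\|G_1\|\lesssim1,\qquad\|G_2\|\lesssim e^b,\qquad\|G_i\|\lesssim e^{b+C_2}\quad(i\ge3).$$

So the quartic part of $V$ is $\lesssim W_4$, and its lower parts are $\lesssim e^b$. We have $b\ge6w_6$, and $G^2$ has double zeros at the nodes. It follows that

$$\|\mathcal J_tV\|\lesssim W_4\rho_t^4\quad(t\ge6),\qquad\|\mathcal J_tV\|=\|\mathcal J_t(G^2-V)\|\lesssim W_4e^{C_2}\rho_t^5\quad(t\le5).$$

Since $C_2\le\delta_4$, the last sentence of Lemma 1(b) applies to every $t\ne5$. For $t=5$, the two bounds in Lemma 1(b) have exponents at most

$$C_2+2D_5-w_5<0\qquad\text{and}\qquad C_2+5s_5-\delta_4\le(1.3+0.24-1.69)w_6<0.$$

Here we used $s_5\le D_7\le w_7/10$. Hence $\|\mathcal R\mathcal JV\|_W\lesssim1$.

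By Lemma 1(a), the equation $E=-\mathcal R\mathcal JV-\mathcal R(\mathcal J-\mathcal J^0)E$ has a solution with $E(y)=0$ and $\|E\|_W\lesssim1$. Applying $\mathcal J^0$ gives $\mathcal J(V+E)=0$. Take $H=(V+E)\phi_{t^*}^2$, with $\phi_{t^*}$ normalized at $y$. Then

$$\log\|H\|\le2b+\sum_{j\ge4}\delta_j+2\Sigma_{t^*}+O(1).$$

Since $b\le w_3+s_3-\tau_2$, this proves (3.5). □

**LEMMA 7.** *Whatever nodes the method chooses, $\omega_n\lesssim\omega_0\xi^{-n}$ for $n\ge0$.*

*Proof.* We first show that

$$Y\le\varepsilon w_1+\sum_{t\ge3}c_tw_t+\sum_{t\ge1}\min\{\alpha_ts_t,\ \beta_tw_t\}.\tag{3.6}$$

Here $\alpha_t=100t$ for $t\ge14$, and the earlier values are as follows.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\alpha_t$ | 0.027 | 0.056 | 2.25 | 0.49 | 1.08 | 8.77 | 4.77 | 11.4 | 27 | 76 | 131 | 131 | 264 |

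For $t\le8$ we take $\beta_t=2.1^{t-10}$, increased by $0.413$ for $t=3$ and by $0.59$ for $t=6$. For $t\ge9$ we take $\beta_t=3.2$.

Let $\Delta=Y-\sum_{t\ge3}c_tw_t$. If $t^*\le10$, the recursion for $C_j$ and the inequality $2(w_{15}+w_{21}+\cdots)\le w_{13}$ give

$$\Delta\le2s_3+\sum_{j\ge3}\min\{2(j-1)s_{t_j},\ 0.59w_{t_j}\}+Z,\qquad Z=w_{10}.$$

If $t^*\ge11$, then (2.1) gives

$$\Delta\le2s_3+\sum_{t\ge6,\ c_t\ne0}\sigma_t+Z,\qquad Z=2.6w_{t^*}.$$

Apart from $O(1)$, the last sum consists of initial terms of

$$4s_6+(s_9+4s_{10})+(s_{11}+s_{12}+4s_{13})+\cdots.$$

Each $s_i$ occurs at most once, with coefficient at most $i$, and its term is at most $w_i/3$.

We always have $\Delta\le2\Sigma_5-2w_6\le0.413w_3$. So in both bounds $2s_3$ may be replaced by $\min\{2s_3,0.413w_3\}$.

It remains to bound $Z$. If $t^*=M+1$, then $Z$ is absorbed in $\varepsilon w_1$, as are all $O(1)$ terms. Otherwise the violated inequality in (3.3) has the form $w_{t^*}<\sum_{i\le t^*}k_is_i$, where the right side is $3S_{t^*}$, $10D_{t^*}$ or $50D_{t^*}$. Hence

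$$Z\le\sum_{i\le t^*}\min\Big\{\frac Z{w_{t^*}}k_is_i,\ Z\Big\}.$$

We have $Z/w_{t^*}\le2.1^{t^*-10}$ for $t^*\le10$. For $t^*\ge11$ only indices $i\ge9$ occur. From the table of $D_t$ and $S_t$, the coefficients of $s_1,\dots,s_{13}$ are at most

$$0.027,\ 0.056,\ 0.25,\ 0.49,\ 1.08,\ 4.77,\ 4.77,\ 11.4,\ 26,\ 70,\ 130,\ 130,\ 260.$$

For $i\ge14$ in group $j$, the coefficient is at most $130(j+2)\le97.5\,i$. Adding the contributions proves (3.6).

Using $0.42\le\xi<0.4203$, direct summation gives

$$\sum\alpha_t\xi^t<0.345<2\xi^2,\qquad\sum\beta_t\xi^t<0.04<0.115\cdot2\xi^2.$$

Therefore every node satisfies

$$\sum_t\xi^t\min\{\alpha_ts,\beta_tw\}\le2\xi^2\bar s\le2\zeta\xi g+2\xi^2\tau.\tag{3.7}$$

Insert (3.6) in (3.4), multiply by $\xi^{n+1}$, and sum over $0\le n\le N$. By (3.7), the offset terms of each $z_n$ with $n<N$ have a nonpositive total. Those of $z_N$ total at most $\beta_1\xi^{N+1}\omega_N\le\xi^{N+1}\omega_{N+1}$. Negative indices contribute $O(\omega_0)$. Thus

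$$(1-c(\xi)-2\varepsilon)\sum_{n=0}^N\xi^n\omega_n\lesssim\omega_0.\qquad\square$$

**THEOREM 8.** *Let a method in $\mathbb R^2$ and a countable set $X$ of starting points be given. There is an entire map $\mathcal F$, arbitrarily $C^2$-close to the identity on the closed unit disc, whose unique zero $x^\star$ in that disc satisfies*

$$\liminf_{m\to\infty}\big(\log^+\|x_{km}-x^\star\|^{-1}\big)^{1/m}\le\lambda^k$$

*for every $x_0\in X$ and every integer $k\ge1$.*

*Proof.* Start from the identity and proceed in stages $i=1,2,\dots$. Each stage continues the run from one starting point, and each starting point is treated infinitely often.

At the beginning of stage $i$ we have a polynomial map $\mathcal F$ close to the identity. Its zero is not among the finitely many nodes used so far. Let $\Omega$ be the product of $\|x-z\|^2$ over these nodes. Apply the construction above with $R=i+1$ and $1/\xi<\lambda+1/i$, starting from the present zero.

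First move the zero to $y_0$ by subtracting $\mathcal F(y_0)\Omega/\Omega(y_0)$. At step $n\ge0$ of the stage, replace $\mathcal F$ by

$$\mathcal F-\mathcal F(y_{n+1})\,\frac{\Omega H_n}{(\Omega H_n)(y_{n+1})},$$

and answer the evaluation at $z_n$ with the new map. All earlier answers are preserved, and the zero becomes $y_{n+1}$.

Before the replacement, $\|\mathcal F(y_{n+1})\|\le2e^{-\omega_n}$. By Lemma 6, the correction has norm at most $Ce^{-\varepsilon\omega_n/6}$, where $C$ depends only on the stage. So a large $\omega_0$ makes the total correction as small as we wish, independently of the length of the stage. By (3.2), the new zero is again different from all nodes used.

By (3.2) and Lemma 7, the approximation named at step $N$ is at a distance $\ell$ from $y_{N+1}$ with $\log(2/\ell)\lesssim\omega_0\xi^{-N}$. Let $\bar n\ge N$ be its index in the whole run. End the stage at a large $N$ for which $i!$ divides $\bar n$ and $\log(2/\ell)\le(\lambda+1/i)^{\bar n}$. Require all later corrections together to move the zero by less than $\ell/2$.

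With summable corrections, the maps converge on every complex polydisc to an entire map. This map reproduces all the answers, and the indices $\bar n$ give the assertion. □

**REMARK 9.** 1) Take $X$ dense. Theorems 3 and 8 then show that the supremum of the orders in the plane is $\lambda$ per evaluation, that is, $\lambda^2$ for the cost of one iteration of (TSNM).

2) For $\|x_0\|\le1/4$, the map of Theorem 8 satisfies the Kantorovich hypothesis used in [1], with Lipschitz and center-Lipschitz constants as small as we wish. Smaller values of these constants therefore cannot raise the order.

3) The upper bound holds in $\mathbb R^d$ for every $d\ge2$. To see this, apply the method to $(x,x')\mapsto(\mathcal F(x),x')$ with starting points in $\mathbb R^2\times\{0\}$.

4) We do not determine the supremum for $d\ge3$, and we do not claim that one method attains $\lambda$. Only evaluations are counted, and the convergence ball in Theorem 3 may be very small.

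## 4. NUMERICAL EXAMPLES

The series (1.3) begins

$$2\xi+2\xi^3+2\xi^6+\xi^{10}+\xi^{13}+\xi^{16}+2\xi^{20}+2\xi^{28}+\cdots.$$

We find $c(0.42020)=0.99998\ldots$ and $c(0.42021)=1.00001\ldots$. Hence $5.663<\lambda^2<5.664$.

Consider the system of [1], $\mathcal F(x)=(\xi_1^3-0.7,\ \xi_2^3-0.7)^T$, where $x=(\xi_1,\xi_2)^T$. Here (TSNM) has order exactly four. Method (2.3) with $M=10$ admits $\mu=2.379$, since $2\mu^{-1}+2\mu^{-3}+2\mu^{-6}+\mu^{-10}>1$. By Theorem 3, its local order for two evaluations is $5.659\ldots$. Ten stored nodes thus bring the order within $0.1\%$ of the supremum.

Theorem 8 also bounds the order of a cycle with $k$ evaluations, with or without memory. For every $k\ge2$ and $d\ge2$, this improves the bound of [3] for such cycles.

| $k$ | Repeated (TSNM) | Bound $\lambda^k$ (rounded) | Bound $2\cdot3^{k-1}$ of [3] |
|---|---|---|---|
| 2 | 4 | 5.66 | 6 |
| 4 | 16 | 32.07 | 54 |
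| 6 | 64 | 182 | 486 |
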